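# SQUEEZE THEOREMS, NETWORKS AND A LOGARITHMIC LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract** Borwein and Fitzpatrick showed that a chain of Lipschitz functions has a common subgradient at a point of contact. We replace the chain by any nontrivial, strictly feasible system of homogeneous linear inequalities, and require contact only to within $\epsilon$. For 1-Lipschitz maps on the unit ball of $\mathbb R^n$, $n\ge3$, the worst error in the conclusion has order $\epsilon$, $1/\log(1/\epsilon)$ or $1$. Order $\epsilon$ occurs exactly when the system implies the node inequalities of a network with the same equality case. For irredundant systems of support-minimal inequalities, all three cases can be read from the coefficients. Finally, near five lines in general position, a five-function squeeze theorem exists in dimension $n\ge3$ exactly when the lines are tangent to a hyperbola.

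**Key words** Squeeze theorem, Clarke subdifferential, network, elementary vector, Brouwer fixed point theorem, lower bound.

## 1. Introduction and Preliminaries

Starting from the mean value inequality of Clarke and Ledyaev [3] and the sandwich theorem of Lewis and Ralph [5], Lewis and Lucchetti [4] found that a Lipschitz function squeezed between a convex and a concave function shares a subgradient with both. Borwein and Fitzpatrick [1] proved the same for any chain $g_1\ge\dots\ge g_k$ of Lipschitz functions, and gave a "parallel" version for the system $f_j\ge g_j$, $\sum g_j\ge0$. These theorems say that the functions can be replaced by subgradients without violating the inequalities. We ask which other systems allow this, and how much is lost when contact is only approximate. We know of no earlier converse or lower bound.

Sections two and three treat approximate contact. The error is linear for networks, and in dimension at least three it is at best logarithmic for every other system (Theorem 3.4).

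Sections four and five treat exact contact. For support-minimal inequalities, in dimension at least two, the squeeze theorem extends precisely to networks with gains. For other systems the answer can depend on the type of a conic. Section six contains examples and questions.

We first fix notation and prove four lemmas.

Throughout, $K\ne\mathbb R^k$ is a closed convex cone with nonempty interior, and the system of inequalities is that $g=(g_1,\dots,g_k)$ take values in $K$. Put
$$L:=K\cap(-K),\qquad M:=L^\perp,\qquad r:=\dim M .$$
Norms are Euclidean, $U$ is the open unit ball of $\mathbb R^n$, $\partial$ is the Clarke subdifferential [2], and $z^\pm:=\max(\pm z,0)$. Positive constants $c,C$ do not depend on $g$ or $\epsilon$.

A tuple $p\in(\mathbb R^n)^k$ is *balanced* if $\sum y_ip_i=0$ for all $y\in M$, that is, if the linear functions $\langle p_i,\cdot\rangle$ satisfy the system. For a chain this means $p_1=\dots=p_k$. The orthogonal complement of the balanced tuples consists of the *test tuples* $w$, those with $\sum \ell_iw_i=0$ for all $\ell\in L$.

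We say $K$ has the *squeeze property in $\mathbb R^n$* if every Lipschitz $g:U\to K$ with $g(0)=0$ admits a balanced $p$ with $p_i\in\partial g_i(0)$ for all $i$. For approximate contact define
$$\delta(g):=\inf_{p\ \rm balanced}\ \sum_i d\big(p_i,\operatorname{conv}\partial g_i(U)\big),$$
$$\omega_n(\epsilon):=\sup\{\delta(g): g:U\to K \text{ is 1-Lipschitz},\ \|g(0)\|\le\epsilon\}.$$

A *gain matrix* has at most one positive and at most one negative entry in each column. It is an *incidence matrix* if these entries have equal size whenever both occur. We say $K$ is of *gain type*, respectively *network type*, if there is such a matrix whose rows form a basis of $M$ and are nonnegative on $K$. Both systems of [1] are of network type.

A nonzero $y\in M$ is *elementary* if its support is minimal. Equivalently, the coordinates vanishing at $y$ have common kernel $\mathbb Ry$ in $M$. Elementary vectors are finite in number up to scaling, and they span $M$ [7]. Those of $M_J:=\{y\in M:y_l=0\text{ for }l\in J\}$ are the elementary vectors of $M$ lying in $M_J$. We also use two standard facts.

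(F1) Vectors in an open half-space through the origin, with pairwise nonpositive inner products, are linearly independent.

(F2) If an open half-space contains two vertices of a polytope, it contains two adjacent vertices.

**Lemma 1.1.** If $y$ is elementary, $y_i\ne0$ and $u\in\mathbb R^k$, there is $v\in u+L$ with $y_lv_l=0$ for $l\neq i$ and $y_iv_i=\langle y,u\rangle$.

**Proof.** No nonzero vector of $M$ is supported in $S:=\operatorname{supp}y\setminus\{i\}$. Hence $L$ projects onto $\mathbb R^S$, and $v$ can be chosen to vanish on $S$. QED

Write $D_l$ for the $l$th partial derivative. A locally Lipschitz map $G$ from an open subset of $\mathbb R^k$ to $\mathbb R^k$ has *diagonal at most* $\gamma$ if there are constants $c_l$ with sum $\gamma$ such that $D_lG_l\le c_l$ almost everywhere for each $l$. These bounds add under sums, and $x\mapsto\langle y,x\rangle v$ has diagonal at most $\langle y,v\rangle$.

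**Lemma 1.2.** Let $P$ be the orthogonal projection onto a subspace $E\subset M$ with $\dim E\le n$. Let $G=G\circ P$ be Lipschitz from $\{\|Px\|<1\}$ to $K$, with diagonal at most $-\gamma<0$. Embed $E$ isometrically in $\mathbb R^n$ and extend $G|_E$, constant in the orthogonal directions, to $g:U\to K$. Then $\delta(g)\ge\gamma$.

**Proof.** The vectors $w_l:=Pe_l$ form a test tuple with $\|w_l\|\le1$, and $\langle q,w_l\rangle\le c_l$ for $q\in\operatorname{conv}\partial g_l(U)$. So for balanced $p$,
$$0=\sum\langle p_l,w_l\rangle\le-\gamma+\sum d(p_l,\operatorname{conv}\partial g_l(U)).\qquad\text{QED}$$

**Lemma 1.3.** Let $0<\epsilon<1$ and let $g:U\to K$ be 1-Lipschitz with $\|g(0)\|\le\epsilon$. There is a positively homogeneous Lipschitz $h:\mathbb R^n\to K$ such that all subgradients of $h_i$ lie within $4/\log(1/\epsilon)$ of $\operatorname{conv}\partial g_i(U)$.

**Proof.** Extend $g$ to the closed ball. Put $\lambda:=\log(1/\epsilon)$, $\hat x:=x/\|x\|$, $h(0):=0$ and
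$$h(x):=\frac1\lambda\int_{\epsilon/\|x\|}^{1/\|x\|}g(sx)\frac{ds}{s^2}.$$
This map is positively homogeneous, has values in $K$, and is locally Lipschitz off $0$. For almost every $x$,
$$\nabla h_i(x)=\frac1\lambda\int_{\epsilon/\|x\|}^{1/\|x\|}\nabla g_i(sx)\frac{ds}{s}+\frac1\lambda\Big(\frac{g_i(\epsilon\hat x)}{\epsilon}-g_i(\hat x)\Big)\hat x .$$
The first term is an average of gradients, and the second has norm at most $4/\lambda$. QED

**Lemma 1.4.** If $K$ lacks the squeeze property in $\mathbb R^n$, then $\omega_n(0)>0$. Moreover there are a positively homogeneous Lipschitz $h:\mathbb R^n\to K$, a test tuple $w$ and numbers $c_i$ with $\sum c_i<0$ such that
$$h_i(x+sw_i)-h_i(x)\le sc_i\qquad(x\in\mathbb R^n,\ s\ge0).$$

**Proof.** Take a 1-Lipschitz counterexample $g$. Separating the compact convex set $\prod\partial g_i(0)$ from the balanced tuples gives a test tuple $w$ with $\sum\max\langle\partial g_i(0),w_i\rangle<0$. Replace $g$ by $g(t\,\cdot)/t$ with $t$ small. By upper semicontinuity, $\sum\sup\langle\partial g_i(U),w_i\rangle<0$, and so $\delta(g)>0$. Now apply Lemma 1.3 with $\epsilon$ small. QED

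## 2. Networks of Functions

As in [1] and [3], we use a fixed point to join up gradient arcs, and treat smooth functions first. Here there is one arc for each edge of a graph.

**Theorem 2.1.** Let $A$ be an incidence matrix with entries $0,\pm1$ whose rows form a basis of $M$. Let $g:\mathbb R^n\to\mathbb R^k$ be smooth and Lipschitz, with $Ag(x)\ge0$ for $\|x\|\le\frac12$. Then there are a balanced $p$ and points $x_i$ with $\|x_i\|\le\frac12$ such that
$$\sum_i\|p_i-\nabla g_i(x_i)\|\le2(r+1)\sum_j(Ag(0))_j .$$

**Proof.** Form a graph on the nodes $0,\dots,r$. Edge $i$ runs from the row $i^-$ in which column $i$ has $-1$ to the row $i^+$ in which it has $1$, with node $0$ standing for a missing entry. The graph is connected because $A$ has rank $r$. Each test tuple is uniquely of the form $w_i=v_{i^+}-v_{i^-}$, with $v_j\in\mathbb R^n$ and $v_0=0$.

Fix $\eta>0$ and put $T:=1/(2r+2)$. Given a balanced $p$ and a test tuple $w$, solve
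$$z_i'=\frac{p_i-\nabla g_i(z_i)}{\sqrt{\|p_i-\nabla g_i(z_i)\|^2+\eta^2}},\qquad z_i(0)=v_{i^-},$$
and put $d_i:=z_i(T)-z_i(0)$. Then $\|d_i\|\le T$ and
$$\int_0^T\|p_i-\nabla g_i(z_i)\|\le T\eta+\langle p_i,d_i\rangle-g_i(z_i(T))+g_i(z_i(0)).\tag{2.1}$$
In particular $\langle p_i,d_i\rangle\ge T(\|p_i\|-2\operatorname{Lip}(g)-\eta)$.

Split $d=d'+d''$ into its balanced and test parts. The map $\Psi(p+w):=d'+w-d''$ is continuous on $(\mathbb R^n)^k$, and
$$\langle\Psi(p+w),p+w\rangle=\langle d,p\rangle+\|w\|^2-\langle d,w\rangle$$
is positive on a large sphere. By Brouwer's theorem $\Psi$ has a zero. There $d=w$, so $z_i(T)=v_{i^+}$ for all $i$. By connectedness the arcs stay within $(r+1)T=\frac12$ of the origin. Also $\langle p,d\rangle=0$ and
$$\sum_i\big(g_i(v_{i^+})-g_i(v_{i^-})\big)=\sum_j\big(Ag(v_j)-Ag(0)\big)_j\ge-\sum_j(Ag(0))_j .$$
Summing (2.1) gives the required inequality up to an error $k\eta$. Let $\eta\to0$ and use compactness. QED

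**Theorem 2.2.** If $K$ is of network type, there is $C$, depending only on $K$, with the following property. For every $n$ and every Lipschitz $g:U\to K$ there are $q_i\in\partial g_i(U)$ and a balanced $p$ with $\sum\|p_i-q_i\|\le C\|g(0)\|$.

**Proof.** Multiplying the $g_i$ by positive constants, we may suppose the matrix has entries $0,\pm1$. Extend $g$ to a Lipschitz map on $\mathbb R^n$, mollify at scale $\theta<\frac12$, and apply Theorem 2.1. The mollified gradient at $x$ lies in the closed convex hull of $\partial g_i(x+\theta\overline U)$ ([1], Proposition 1.2). Let $\theta\to0$ along a subsequence and use upper semicontinuity of $\partial g_i$. QED

## 3. Nearly Squeezed Functions

We now show that no other cone comes close to Theorem 2.2. One obstruction is already visible on the line.

**Proposition 3.1.** Suppose an elementary vector takes both signs on $K$. Then $K$ lacks the squeeze property in every $\mathbb R^n$. There is also a quadratic polynomial map $g:\mathbb R^n\to K$ for which all tuples $(\nabla g_l(x_l))_l$ stay a fixed distance from the balanced tuples.

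**Proof.** Such a vector $y$ vanishes at some $a\in\operatorname{int}K$. By Lemma 1.1 we may suppose $a$ vanishes on $\operatorname{supp}y$. Choose $i$ with $y_i\neq0$ and a nonzero linear function $s$ on $\mathbb R^n$. For large $C$, both $C|s|a+se_i$ and $(C+s^2)a+se_i$ have values in $K$. For either map, any subgradients $q_l$ satisfy $\sum y_lq_l=y_i\nabla s\ne0$. QED

Fix $b\in\operatorname{int}K$ orthogonal to no elementary vector. Call an elementary $y$ *positive* if $\langle y,b\rangle>0$ and *normalised* if $\langle y,b\rangle=1$. A *Jensen relation* is an identity
$$y^0=\sum_{j=1}^m\alpha_jy^j,\qquad m\in\{2,3\},\quad \alpha_j>0,$$
among distinct normalised elementary vectors which are all nonzero at one coordinate $i$. Necessarily $\sum\alpha_j=1$.

We need the following consequence of Tutte's theorems [8] and the uniqueness theorem of Brylawski and Lucas (see [6], sections 6.5 and 6.6). If the column matroid of a real matrix has no $U_{2,4}$ minor, then row operations and column scalings make the matrix totally unimodular. Its row space therefore admits weights $s_l>0$ such that
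$$|y_l|/s_l\text{ is constant on the support of each elementary }y.\tag{3.1}$$

**Theorem 3.2.** Let $\Gamma$ be the cone generated by the positive elementary vectors. If there is no Jensen relation, then suitable generators of the extreme rays of $\Gamma$ form a basis of $M$ and are the rows of an incidence matrix.

**Proof.** A $U_{2,4}$ minor would give a two-dimensional $M_J$ on which four coordinates are pairwise independent. The normalised vectors in the kernels of the first three are distinct, collinear, and nonzero at the fourth. They form a Jensen relation. So there is no such minor, and (3.1) holds.

It now suffices to show that generators $y,y'$ of distinct extreme rays satisfy $y_iy_i'\le0$ for all $i$. Indeed, the generators then form a basis by (F1), and (3.1) supplies the scaling. We use induction on $r$, noting that each $M_J$ inherits the hypothesis. The case $r=1$ is trivial.

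Suppose $y_iy'_i>0$. By (F2) we may suppose $y,y'$ generate a face of $\Gamma$. Scale them so that $y_i=y'_i$. If $r=2$, then $y-y'$ is elementary. One of $\pm(y-y')$ is positive, so $y$ or $y'$ is not extreme, a contradiction.

Let $r\ge3$, and discard coordinates vanishing on all of $M$. By induction, no coordinate vanishes at both $y$ and $y'$. Define functionals on $M$ by
$$\iota(\xi):=\xi_i/y_i,\qquad \beta_l(\xi):=\xi_l/y_l\ \ (y'_l=0),\qquad \beta'_l(\xi):=\xi_l/y'_l\ \ (y_l=0).$$
The $\beta_l$ have common kernel $\mathbb Ry'$, and the $\beta'_l$ have common kernel $\mathbb Ry$.

Fix one of the $\beta'_l$, call it $\beta'$, and let $N$ be its kernel. Then $M=N\oplus\mathbb Ry'$. By induction, $N$ has a basis $u^1=y,u^2,\dots,u^{r-1}$ forming an incidence matrix. So if $y_l\neq0$, the functional $\xi_l/y_l$ on $\xi=\sum c_ju^j$ is one of
$$c_1,\quad c_1-c_2,\quad\dots,\quad c_1-c_{r-1}.$$
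The $\beta_l$ are determined by their restrictions to $N$, and these restrictions span the dual of $N$. Hence there are exactly $r-1$ distinct $\beta_l$, they are independent, and they exhaust this list. In particular one of them, $\beta$, agrees with $\iota$ on $N$. Evaluating at $y'$ gives $\beta+\beta'=\iota$.

By symmetry there are also exactly $r-1$ distinct $\beta'_l$. We may therefore relabel the two families so that
$$\beta_j+\beta'_j=\iota\qquad(1\le j\le r-1).$$
The functionals $\iota,\beta_1,\dots,\beta_{r-1}$ form a basis of the dual of $M$. Define $\xi$ by $\iota(\xi)=\beta_1(\xi)=1$ and $\beta_j(\xi)=0$ for $j\ge2$, and put $\xi':=y+y'-\xi$. Then $\xi$ is killed by the independent functionals $\beta_1',\beta_2,\dots,\beta_{r-1}$, and $\xi'$ by $\beta_1,\beta_2',\dots,\beta'_{r-1}$. So both are elementary, and $\iota(\xi)=\iota(\xi')=1$.

As $r\ge3$, neither lies in the span of $y,y'$, where all the $\beta_j$ agree. Their sum lies in the face generated by $y,y'$, so they cannot both be positive. At least one is positive, say $\xi$. Normalising $\xi=y+y'+(-\xi')$ gives a Jensen relation, a contradiction. QED

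The next proof turns a Jensen relation into an example.

**Theorem 3.3.** If $K$ is not of network type and $n\ge3$, then $\omega_n(\epsilon)\ge c/\log(1/\epsilon)$ for all small $\epsilon>0$.

**Proof.** By Proposition 3.1 and Lemma 1.4, we may suppose all positive elementary vectors are nonnegative on $K$. Theorem 3.2 then gives a Jensen relation, at a coordinate $i$. Let $v^j\in b+L$ correspond to $y^j$ and $i$ in Lemma 1.1, and put $z_j:=\langle y^j,x\rangle$. For real functions $F,F_0$ let
$$G(x):=\sum_{j\ge1}\alpha_jF(z_j)v^j-F_0(z_0)v^0.\tag{3.2}$$
Then $G\in\varphi b+L$, where $\varphi:=\sum\alpha_jF(z_j)-F_0(z_0)$. Moreover $D_lG_l=0$ for $l\ne i$, and
$$D_iG_i=\sum\alpha_jF'(z_j)-F_0'(z_0).$$

Let $\alpha:=\min\alpha_j\le\frac12$ and $R\ge2$, and choose
$$F_0(z):=\int_0^{z^+}\log(1+s)\,ds,\qquad F(z):=F_0(z)+\frac{\log(1+R)}{\alpha}\,z^- .$$
On $\Omega:=\{\max|z_j|<R\}$ we have $D_iG_i\le0$ almost everywhere. When all $z_j>0$, this is concavity of the logarithm. When $z_j<0$ for some $j\ge1$, that term is at most $-\log(1+R)$, and the others total at most $\log(1+R)$.

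Put $N:=\sum\alpha_jz_j^-$ and $Z:=\sum\alpha_jz_j^+=z_0+N$. Since $F_0$ is nondecreasing and $F_0''\ge\alpha/(1+Z)$ on $(0,Z/\alpha]$,
$$\varphi\ge N+\frac{\alpha^2(z_1^+-Z)^2}{2(1+Z)} .$$
The linear form $\zeta:=z_1-z_0$ satisfies $|\zeta|\le|z_1^+-Z|+N/\alpha$. So for $0<\eta\le\frac18$,
$$\varphi+\eta(1+z_0)\ \ge\ \tfrac12N+\alpha\sqrt{2\eta}\,|z_1^+-Z|\ \ge\ \alpha\sqrt{2\eta}\,|\zeta|.\tag{3.3}$$

Choose $v$ with $\zeta(v)=1$, and $\kappa\in(0,1]$ with $b\pm\kappa v\in K$. Take $\eta:=(\kappa\alpha)^2/2$. By (3.3),
$$H:=G+\eta(1+z_0)b-2\eta\zeta v$$
has values in $K$, and $H(0)=\eta b$. On $\Omega$ it has Lipschitz constant $O(\log R)$ and diagonal at most $\eta-2\eta=-\eta$.

Finally take $R:=\max\|y^j\|/\epsilon$. For large $C$ the map $x\mapsto\epsilon H(x/\epsilon)/(C\log(1/\epsilon))$ is 1-Lipschitz on $\epsilon\Omega$ and has norm at most $\epsilon$ at $0$. Apply Lemma 1.2 with $E:=\operatorname{span}\{y^1,\dots,y^m\}$. QED

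**Theorem 3.4. (The three rates)** Let $n\ge3$. As $\epsilon\to0$, exactly one of the following holds.

(i) $K$ is of network type, and $\omega_n(\epsilon)\asymp\epsilon$.

(ii) $K$ has the squeeze property in $\mathbb R^n$ but is not of network type, and $\omega_n(\epsilon)\asymp1/\log(1/\epsilon)$.

(iii) $K$ lacks the squeeze property in $\mathbb R^n$, and $\omega_n(\epsilon)\asymp1$.

**Proof.** In (i) the upper bound is Theorem 2.2. For the lower bound use $g(x):=c\epsilon(b+x_1v)$, with $v\notin L$ and $b\pm v\in K$. In (ii) the lower bound is Theorem 3.3. Applying the squeeze property to the map of Lemma 1.3 gives $\omega_n(\epsilon)\le4k/\log(1/\epsilon)$. In (iii), $0<\omega_n(0)\le\omega_n(\epsilon)\le k$ by Lemma 1.4. This also shows that (i) and (iii) exclude each other. QED

With no contact assumption at all, quadratic polynomials already detect networks.

**Corollary 3.5.** The following are equivalent.

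(a) $K$ is of network type.

(b) For every $n$ and every locally Lipschitz $g:\mathbb R^n\to K$, there are tuples $q_l\in\partial g_l(\mathbb R^n)$ arbitrarily close to the balanced tuples.

(c) The conclusion of (b) holds for all polynomial maps $g:\mathbb R^3\to K$ of degree at most two.

**Proof.** For (a)$\Rightarrow$(b), apply Theorem 2.2 to $g(R\,\cdot)/R$ and let $R\to\infty$. Clearly (b) implies (c). If (a) fails and Proposition 3.1 does not apply, take $F(z)=F_0(z)=z^2$ in (3.2). Then all $D_lG_l$ vanish and $\varphi\ge\alpha\zeta^2$. So $G+(4\alpha\kappa^2)^{-1}b-\zeta v$ has values in $K$ and diagonal at most $-1$ on all of $\mathbb R^k$. The proof of Lemma 1.2 shows that (c) fails. QED

## 4. Squeezed Functions

We turn to the boundary between cases (ii) and (iii). At exact contact we may assume homogeneity, and this permits gains.

**Theorem 4.1.** A cone of gain type has the squeeze property in every $\mathbb R^n$.

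**Proof.** Otherwise take $h,w,c_i$ from Lemma 1.4. With $A$ the gain matrix, write $w_i=\sum_jA_{ji}v_j$. Each such sum has the form $av_j-a'v_{j'}$ with $a,a'\ge0$. By homogeneity,
$$\sum_lA_{li}h_i(v_l)=h_i(av_j)-h_i(a'v_{j'})\le c_i .$$
Summing over $i$ gives $0\le\sum_l(Ah(v_l))_l\le\sum c_i<0$. QED

**Theorem 4.2.** Let $K=\{u:Au\ge0\}$, where no row of $A$ is redundant and each row is elementary in the row space $M$. For $n\ge2$, $K$ has the squeeze property in $\mathbb R^n$ if and only if $A$ is a gain matrix. It is of network type if and only if positive row scalings make $A$ an incidence matrix.

**Proof.** If $A$ is a gain matrix, its rows are independent by (F1). With Theorem 4.1 this gives both "if" statements.

Suppose two rows $y,y'$ have the same nonzero sign in column $i$. The rows generate the extreme rays of the dual cone of $K$, so by (F2) we may suppose $y,y'$ generate a face. Choose $a$ orthogonal to $y,y'$ on which all other rows are positive. Lemma 1.1 gives $u,u'\in a+L$ vanishing on $\operatorname{supp}y$ and $\operatorname{supp}y'$ respectively.

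Scale so that $y_i=y_i'$, and choose $v$ with $\langle y,v\rangle=1$ and $\langle y',v\rangle=0$. With $s:=\langle y,x\rangle$ and $t:=\langle y',x\rangle$, put
$$H(x):=C\big(|s|u+|t|u'\big)+|s-t|\,e_i/y_i-(s-t)v .$$
Then $\langle y,H\rangle=|s-t|-(s-t)\ge0$ and $\langle y',H\rangle=|s-t|\ge0$. The other rows are nonnegative on $H$ when $C$ is large. Only the last term contributes to any $D_lH_l$, so $H$ has diagonal at most $-1$. By Lemma 1.2 the squeeze property fails for $n\ge2$.

Finally let $K$ be of network type. Then $A$ is a gain matrix by what we have shown. Incidence matrices with entries $0,\pm1$ are totally unimodular, so (3.1) holds and supplies the row scalings. QED

## 5. Five Functions

Without support-minimality, the squeeze property depends on more than signs. Let $t_1,\dots,t_5$ be distinct and put $L:=\operatorname{span}\{\mathbf 1,t\}\subset\mathbb R^5$. Let $b\in\mathbb R^5$ be such that no three of the lines
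$$\{(u_0,u_1):u_0+t_iu_1+b_i=0\}$$
are concurrent. These lines are tangent to a unique nondegenerate conic, where asymptotes count as tangents.

**Theorem 5.1.** Let $n\ge3$. Some closed convex cone $K$ with $K\cap(-K)=L$ and $b\in\operatorname{int}K$ has the squeeze property in $\mathbb R^n$ if and only if this conic is a hyperbola. In that case one cone serves for all $n$.

The dual conic passes through the five points $(1,t_i,b_i)$, no three of which are collinear. We have a hyperbola exactly when $(0,0,1)$, which represents the line at infinity, is exterior to the dual conic. Put $Y:=\{\mathbf 1,t,b\}^\perp$, a plane.

**Lemma 5.2.** Let $\Phi\ne0$ be a symmetric matrix annihilating $\mathbf 1,t,b$, with
$$\sum_{j\ne i}\Phi_{ij}\frac{(b_i-b_j)^2}{t_i-t_j}=0\qquad\text{for each }i.\tag{5.1}$$
Then the conic is a hyperbola if and only if $\Phi$ is indefinite.

**Proof.** Put $V_{ij}:=-\Phi_{ij}(b_i-b_j)/(t_i-t_j)$ for $i\neq j$, and choose the diagonal so that $V\mathbf 1=0$. Then $Vt=0$, and $Vb=0$ by (5.1). The matrix $W_{ij}:=-t_iV_{ij}-b_i\Phi_{ij}$ is also symmetric and annihilates $\mathbf 1,t,b$. The $i$th row of $W+t_iV+b_i\Phi$ vanishes, and $e_i\notin Y^\perp$. So the quadratic form
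$$q(x_0,x_1,x_2):=\det\big((x_0W+x_1V+x_2\Phi)|_Y\big)$$
vanishes at the five points.

If $q\equiv0$, then $V$ and $W$ are multiples of $\Phi$. Nonzero vectors of $Y$ have at least four nonzero entries, so $\Phi$ has four nonzero rows, and four of the points would be collinear. Hence $q$ defines the dual conic. Its exterior corresponds to the indefinite matrices, and $(0,0,1)$ corresponds to $\Phi$. QED

Both halves of Theorem 5.1 use one identity. Let $G$ be smooth, $L$-invariant and positively homogeneous near $b$. Write
$$G=u_0\mathbf 1+u_1t+\varphi b+X,\qquad X\in Y,\qquad d_i:=D_iG_i .$$
For $\mu\in\mathbb R^5$ put $m_{ij}:=(\mu_i-\mu_j)/(t_i-t_j)$. Then
$$2\sum_{i\ne j}m_{ij}(x_i-x_j)D_jd_i=\sum_{i\neq j}m_{ij}(x_i-x_j)D_iD_j\big((b_i-b_j)\varphi+X_i-X_j\big).\tag{5.2}$$
Indeed, symmetrising the left side gives the right side with $G_i-G_j$ in the bracket. The omitted term is $\sum(\mu_i-\mu_j)(x_i-x_j)D_iD_ju_1$. It vanishes because the Hessian of $u_1$ annihilates $\mathbf 1$ and $x$.

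**Proof of sufficiency in Theorem 5.1.** We may suppose $b\in M$ and $\|b\|=1$. Consider the quadratic forms $\sum_{i\ne j} m_{ij}(b_i-b_j)^2\xi_i\xi_j$ on $Y$. By Lemma 5.2, no nonzero semidefinite matrix is orthogonal to all of them. So by separation one is positive definite. Fix that $\mu$, and put
$$K:=L+\{sb+y:y\in Y,\ \|y\|\le\kappa s\},$$
with $\kappa>0$ to be chosen.

If the squeeze property fails, take $h,w,c_i$ from Lemma 1.4 and put $G(x):=h(\sum x_iw_i)$. Average $G(x+\langle b,x\rangle y')$ against a smooth density of small $y'\in Y$. This preserves homogeneity, $L$-invariance and values in $K$. So, increasing the $c_i$ slightly, we may suppose $G$ is smooth near $b+Y$, with $d_i\le c_i$ and $\sum c_i<0$.

Restrict to $x=b+y$, $y\in Y$. Euler's identity gives
$$\sum d_i=\varphi-y\cdot\nabla\varphi+\operatorname{div}X.\tag{5.3}$$
By homogeneity, the directions $e_i$ in (5.2) may be replaced by $P_Ye_i-b_iy\in Y$. In suitable linear coordinates on $Y$, (5.2) therefore reads
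$$\sum\beta_i\cdot\nabla d_i=\Delta\varphi+\mathcal A\varphi+\mathcal BX.\tag{5.4}$$
Here the $\beta_i$ are smooth vector fields and $\mathcal A,\mathcal B$ are pure second-order operators with smooth coefficients, all independent of $G$. The coefficients of $\mathcal A$ vanish at $0$.

In these coordinates let $\theta:=(1-\|y\|^2/\eta^2)^+$. Multiply (5.3) by $\theta^2$ and (5.4) by $\eta^2\theta^3/5$, add, and integrate by parts. This gives
$$\sum\int d_i\rho_i=\int(\varphi N_0+X\cdot N_1),$$
where $\|N_1\|\le C_\eta\theta$ and
$$\rho_i=\theta^2-\tfrac{\eta^2}5\operatorname{div}(\theta^3\beta_i)=\theta^2(1+O(\eta)),$$
$$N_0=3\theta^2+y\cdot\nabla\theta^2+\tfrac{\eta^2}{5}\Delta\theta^3+O(\eta\theta)=\tfrac35\theta^2+\tfrac45\theta(1-\theta)+O(\eta\theta).$$
Fix $\eta$ so small that $\rho_i\ge0$ and $N_0\ge\theta/2$. Since $\|X\|\le\kappa\varphi$, the right side is nonnegative for a small $\kappa$ independent of $G$ and $n$. But $\int\rho_i=\int\theta^2$ for each $i$, so the left side is negative. QED

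For the converse, the elementary vectors are supported on triples $T$. Let $\tau_T$ be the corresponding linear forms, normalised by $\tau_T(b)=1$. Let $s$ be their average and put $\mathcal C:=\{x:\tau_T(x)\ge0\text{ for all }T\}$. Then $s>0$ on $\mathcal C\setminus L$. It is enough to build an example on $\mathcal C$.

**Lemma 5.3.** Let $b\in\operatorname{int}K$. Suppose $H:\mathcal C\to\mathbb R^5$ is continuous, $L$-invariant and positively homogeneous, and maps $\mathcal C\setminus L$ into $\operatorname{int}K$. If $H$ is smooth on $\operatorname{int}\mathcal C$, with diagonal at most $\sum c_l<0$ there, then $K$ lacks the squeeze property for $n\ge3$.

**Proof.** Work in $M$, and let $w_l\neq0$ be the projection of $e_l$. For $\theta>0$ put
$$\tilde H_l(x):=\inf_{z\in\mathcal C\cap M,\ \sigma\ge0}\big\{H_l(z)+\theta\|z\|+\sigma c_l+C\|x-z-\sigma w_l\|\big\}.$$
For $x,z\in\mathcal C\cap M$, the homogeneous expression $H_l(z)+\theta\|z\|+\sigma c_l-H_l(x)+\theta\|x\|$ is positive at every nonzero $(x,z,\sigma)$ with $x=z+\sigma w_l$. By compactness, $|\tilde H_l-H_l|\le\theta\|x\|$ on $\mathcal C\cap M$ once $C$ is large. So $\tilde H$ is finite, Lipschitz and homogeneous on $M$, and $\tilde H_l(x+\sigma w_l)\le\tilde H_l(x)+\sigma c_l$.

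For small $\theta$, the unit vectors at which $\tilde H\notin\operatorname{int}K$ form a compact set missing $\mathcal C$. Add a large multiple of $\sum\tau_T^-v^T$, with $v^T\in b+L$ from Lemma 1.1. This brings all values into $K$ without raising the diagonal bound. Apply Lemma 1.2 with $E:=M$. QED

**Proof of necessity in Theorem 5.1.** Suppose the conic is not a hyperbola. We may take $t_5=b_5=0$.

Fix an index $i$ and numbers $\gamma_T$, for $T\ni i$, with $\sum\gamma_T\tau_T=0$. With $v^T\in b+L$ from Lemma 1.1 for this $i$, define on $\mathcal C$
$$G:=\sum\gamma_T(\tau_T\log\tau_T)v^T,\qquad\varphi:=\sum\gamma_T\tau_T\log\tau_T .$$
Then $G\in\varphi b+L$. In the interior of $\mathcal C$ we have $D_lG_l=0$ for $l\ne i$, and $D_iG_i=\psi:=\sum\gamma_T\log\tau_T$. The function $\varphi$ is homogeneous and vanishes with its gradient at $b$, where its Hessian form is $\sum\gamma_T\tau_T^2$. Its derivative along $b$ is $\psi$, so
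$$\varphi(x)=-\int_0^\infty\psi(x+\sigma b)\,d\sigma.\tag{5.5}$$
The map $G$ is homogeneous provided the $L$-valued linear map $\Lambda:=\sum\gamma_T\tau_Tv^T$ vanishes. We make two choices of $\gamma$ and combine them to cancel $\Lambda$.

*First choice.* Take $i=1$ and the three triples in $\{1,2,3,4\}$ containing $1$. Their forms are collinear, so $\tau=\alpha\tau'+(1-\alpha)\tau''$ with $0<\alpha<1$. Use the coefficients $-1,\alpha,1-\alpha$, and put $\zeta_1:=\tau'-\tau''$. Concavity of the logarithm gives $-\psi_1\ge c\zeta_1^2$ on bounded subsets of $\operatorname{int}\mathcal C$. The Hessian form of $\varphi_1$ at $b$ is $\alpha(1-\alpha)\zeta_1^2$, and $\Lambda_1(e_5)=0$.

*Second choice.* Take $i=5$. For $j\le4$ put $z_j(x):=(x_j-x_5)/t_j$ and $a_j:=z_j(b)$, labelled so that $a_1<\dots<a_4$. The form of the triple $\{j,l,5\}$ is $\tau_{jl}=(z_j-z_l)/(a_j-a_l)$. Put
$$\pi_j:=\prod_{l\ne j}(a_j-a_l)^{-1},\qquad\gamma_{jl}:=-\pi_j\pi_l(a_j-a_l)^2 .$$
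We have
$$\sum\pi_j=\sum\pi_ja_j=\sum\pi_ja_j^2=0.\tag{5.6}$$
Hence $\sum\gamma_{jl}\tau_{jl}=0$ and $\sum\gamma_{jl}\tau_{jl}^2=(\sum\pi_jz_j)^2$.

Let $\lambda:=(a_2-a_1)(a_4-a_3)$ and $\lambda':=(a_4-a_1)(a_3-a_2)$. Up to a positive factor,
$$\psi_2=\lambda\log(\tau_{12}\tau_{34})+\lambda'\log(\tau_{14}\tau_{23})-(\lambda+\lambda')\log(\tau_{13}\tau_{24}).$$
Ptolemy's identity for four points of a line says $\lambda\tau_{12}\tau_{34}+\lambda'\tau_{14}\tau_{23}=(\lambda+\lambda')\tau_{13}\tau_{24}$. So $-\psi_2\ge cQ^2$ on bounded subsets of $\operatorname{int}\mathcal C$, where $Q:=\tau_{12}\tau_{34}-\tau_{14}\tau_{23}$. Also
$$Q(x+\sigma b)=Q(x)+\sigma\zeta_2(x),\qquad \zeta_2:=\tau_{12}+\tau_{34}-\tau_{14}-\tau_{23}\ne0.$$
Restrict (5.5) to $s(x)=1$ and $0\le\sigma\le1$. By homogeneity, both choices give
$$\varphi_m\ge c\,\zeta_m^2/s\quad\text{on }\mathcal C\setminus L\qquad(m=1,2).\tag{5.7}$$
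With $\beta_j:=1/t_j$, solving for $v^T$ gives
$$\Lambda_2(e_5)=\sum_{j<l}\pi_j\pi_l(a_j-a_l)\big[(\beta_j-\beta_l)b-(a_j-a_l)\mathbf 1+(a_j\beta_l-a_l\beta_j)t\big],$$
and this vanishes by (5.6).

*Combining the choices.* Each $\Lambda_m$ takes values in $L$, vanishes on $L$ and at $e_5$, and has zero diagonal entries. Such a map has $\Lambda(e_j)=\nu_j(t-t_j\mathbf 1)$ for $j\le4$, with $\sum\nu_j=\sum\nu_jt_j=\sum\nu_jt_j^2=0$. These maps form a one-dimensional space. So some nontrivial combination $G$ of our two maps, with coefficients $k_1,k_2$, is homogeneous.

Both $\psi_m$ are maximal at $b$, so every $D_lG_l$ is stationary there. By (5.2), for all $\mu$, the Hessian
$$k_1\alpha(1-\alpha)\zeta_1^2+k_2\Big(\sum\pi_jz_j\Big)^2$$
satisfies (5.1).

The two linear forms here are independent. Otherwise, evaluating at $e_5$ gives $\sum\pi_j\beta_j=0$, so $1/t_j$ is a polynomial of degree at most two in $b_j/t_j$. The dual conic then has an equation $t=q(t,b)$ with $q$ a quadratic form. Its tangent at the fifth point passes through $(0,0,1)$, and we would have a hyperbola.

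Lemma 5.2 now gives $k_1k_2\ge0$, and we may take $k_1,k_2\ge0$. Thus $G$ has diagonal at most $0$. By (5.7), its $b$-coefficient is at least $c\zeta^2/s$ for a nonzero linear form $\zeta$ vanishing on $L$. Choose $v$ with $\zeta(v)=1$. Given $K$, the map
$$H:=G+\eta sb-2\eta\zeta v$$
sends $\mathcal C\setminus L$ into $\operatorname{int}K$ for small $\eta>0$, because $c\zeta^2/s+\eta s$ is positive and at least $2\sqrt{c\eta}\,|\zeta|$. It has diagonal at most $-\eta$, so Lemma 5.3 applies. QED

## 6. Examples and Open Problems

A chain is monotone in its index. The natural next case is a family that is convex in its index, and it shows all three rates.

**Example 6.1.** Consider $g_{j-1}-2g_j+g_{j+1}\ge0$ for $1<j<k$. The balanced tuples are the arithmetic progressions. By Theorems 3.4 and 4.2, for $n\ge3$ the order of $\omega_n(\epsilon)$ is
$$\epsilon\quad(k=3),\qquad 1/\log(1/\epsilon)\quad(k=4),\qquad 1\quad(k\ge5).$$

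For $k=4$, the polynomials
$$x^2+4y+2,\quad(x+y)^2,\quad(x+2y)^2,\quad(x+3y)^2$$
have second differences $2(y+1)^2$ and $2y^2$. Let $(a_j,a_j')$ be any gradient of the $j$th. The sequence $a_j'-(j-1)a_j$ is $(4,0,0,0)$. Its third difference is nonzero, whereas it would vanish for an arithmetic progression of gradients.

For $k=5$, the proof of Theorem 4.2 gives the functions
$$4|y|-x+y,\quad2|y|,\quad|x-y|,\quad2|x|,\quad4|x| .$$
An arithmetic progression of subgradients would have middle term $(1,0)$, which is not a subgradient of $|x-y|$.

**Example 6.2.** Take $t=(-2,-1,0,1,2)$, and let $b$ have second differences $\Delta_1,\Delta_2,\Delta_3>0$. The conic of Theorem 5.1 is a hyperbola exactly when
$$4\Delta_1\Delta_3>\Delta_2(\Delta_1+2\Delta_2+\Delta_3).$$
Indeed, equality says that $\mathbf 1,t,t^2,b,tb$ are dependent, which is the parabolic case. Each strict inequality defines a connected set, and the types are found by testing $b=-\sqrt{4-t^2}$ and $b=\sqrt{1+t^2}$. Thus, for $n\ge3$, five-term sequences close in shape to $t^4$ obey a squeeze theorem, while no cone around $t^2$ does.

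**Open Problems.**

(i) Does the squeeze property in $\mathbb R^3$ imply it in every $\mathbb R^n$?

(ii) Does Theorem 3.4 hold for $n=2$?
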